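\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Dist}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{Data-Dependent Generalization Bounds for SGLD\\ via a Shift of the Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the gradient-incoherence generalization bounds for
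Stochastic Gradient Langevin Dynamics due to Negrea, Haghifam, Dziugaite, Khisti,
and Roy (2019). We view the held-out data as a shift of the Gaussian noise that
drives the algorithm. One change of variables and Jensen's inequality then give
the bounds for subgaussian and for bounded losses together, with no appeal to
information theory, and a symmetry argument gives their covariance form. The
constants printed in the original theorem are too small, as a one-step example
shows. We prove all four of its inequalities under the original hypotheses, with
the constants that the original argument yields once two slips are corrected. For
subgaussian losses we show that the corrected constant is optimal.
\end{abstract}

\section{Introduction}

Stochastic gradient Langevin dynamics (SGLD) \cite{GM91,WT11} adds Gaussian noise
to each step of stochastic gradient descent. The noise hides the influence of
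individual training points, which makes generalization bounds possible even for
nonconvex objectives. Pensia, Jog, and Loh \cite{PJL18} quantified this effect one
step at a time, starting from the mutual information bounds of Russo and Zou
\cite{RZ16} and Xu and Raginsky \cite{XR17}. Their bound, like its refinement by
Bu, Zou, and Veeravalli \cite{BZV20}, involves a Lipschitz constant.

Negrea et al.\ \cite[Thm.~3.1]{NHDKR19} replaced that constant by the
\emph{incoherence} of the gradients: the error made when a minibatch gradient is
forecast from a random part of the sample. Their proof has three layers. First,
they derive two abstract bounds, one for subgaussian and one for bounded losses,
using the Donsker--Varadhan formula, disintegration, and a variational bound on
mutual information. Second, they evaluate the resulting KL divergence by data
processing, the chain rule, and the formula for Gaussian measures. Third, they
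compute the mean square of the incoherence from the joint covariance of two
disjoint samples of a finite population.

The simplest alternatives that we know are due to Rodr\'iguez-G\'alvez et al., and
concern the first layer. In \cite{RBTS20} they obtain the subgaussian bound from
an exponential inequality of Hellstr\"om and Durisi \cite{HD20}, and explain why
their framework does not reach the bounded-loss bound, in which the expectation
over the whole sample lies outside the square root. In \cite{RBTS21} they treat
bounded losses separately, through total variation and Pinsker's inequality. Both
arguments end at a KL divergence, so the other two layers remain. See
\cite{RTS24} for a survey, and \cite{HNKRD20,BCLZ22,WGC22} for related bounds that
also use the chain rule.

Our proof compares the \emph{inputs} of SGLD and of its forecast, where earlier
proofs compare the laws of their outputs. The two outputs are the same function,
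evaluated at $\eps+u$ and at $\eps$, where $\eps$ is the noise and $u$ is the
rescaled incoherence. Since each coordinate of $u$ depends only on earlier noise,
the shift preserves Lebesgue measure. This fact and Jensen's inequality replace
the first two layers, for both kinds of loss.

The ingredients have a history. The random subset, the forecast, and the idea of
centering at the forecast are from \cite{NHDKR19}. Our shift lemma is a
discrete-time consequence of the easy half of the Bou\'e--Dupuis formula
\cite{BD98}, which Borell \cite{Bor00} and Lehec \cite{Leh13} used to give short
proofs of functional inequalities; we prove it directly. The weight in its proof
is Girsanov's density, already used for Langevin algorithms in
\cite{RRT17,DVDS24}, and the step from an exponential moment to a mean is that of
\cite{HD20} and \cite[Ch.~4]{BLM13}. The symmetry argument is the classical one
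for linear permutation statistics (see \cite{Hoe51}). What we add is the reduction
of the whole theorem to these two elementary facts, and the examples that concern
its constants.

\subsection{Contributions}
\begin{itemize}
\item We derive both incoherence bounds of \cite[Thm.~3.1]{NHDKR19} from one lemma
on shifted Gaussian vectors. The two cases differ only in which variables are held
fixed. We need no variational formula, data-processing inequality, chain rule, or
conditional law of an iterate.
\item We derive the covariance bounds, for every subset size, from the observation
that the incoherence is a combination of gradients with exchangeable weights that
sum to zero.
\item We show that all four bounds fail with their printed constants. Ours are
larger by $\sqrt2$ for subgaussian losses, which is optimal, and by $2\sqrt2$ for
bounded losses. In the bounded case we show that a factor $\sqrt2$ does not repair
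the theorem, but we do not determine the best factor.
\end{itemize}
The complete proof consists of Section~\ref{sec:sgld} and
Appendix~\ref{apx:proofs}. It does not depend on the examples.

\subsection{Preliminaries}

Let $S=(Z_1,\dots,Z_n)\sim\Dist^n$ with $n\ge2$. A loss $\ell(z,w)$,
$w\in\Reals^d$, has risk $R_\Dist(w)=\EE\,\ell(Z,w)$, where $Z\sim\Dist$. Its
average over a sample $S'$ is written $\hat R_{S'}(w)$. Training uses a surrogate
loss $\tilde\ell$, and we put $g_i(w)=\nabla_w\tilde\ell(Z_i,w)$. For
$I\subseteq[n]$, let $\bar g_I$ be the average of the $g_i$ over $i\in I$. All
functions are measurable, norms are Euclidean, and $\EE^{X}$ denotes conditional
expectation given $X$.

A random variable $X$ is \emph{$s$-subgaussian}, for $s>0$, if
$\EE e^{\lambda(X-\EE X)}\le e^{\lambda^2s^2/2}$ for all $\lambda\in\Reals$.
Multiplying such bounds shows that an average of $k$ independent $s$-subgaussian
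variables is $s/\sqrt k$-subgaussian. We also use Hoeffding's lemma
\cite[Lem.~2.2]{BLM13}: a variable with values in an interval of length $2s$ is
$s$-subgaussian.

\section{Methods}

We need two lemmas, neither of which mentions learning. Both are proved in
Appendix~\ref{apx:proofs}.

\subsection{Shifting Gaussian Noise}

A shift of the noise that does not look ahead moves the mean of an $s$-subgaussian
statistic by at most $s$ times the root mean square length of the shift.

\begin{lemma}[Noise Shift]\label{lem:shift}
Let $\eps=(\eps_1,\dots,\eps_T)$ have i.i.d.\ $\mathcal N(0,I_d)$ entries and be
independent of a random element $Y$. Let $u=(u_1,\dots,u_T)$, where
$u_t\in\Reals^d$ is a function of $(Y,\eps_1,\dots,\eps_{t-1})$, and suppose that
$A=\sum_t\EE\norm{u_t}^2<\infty$. If $F(Y,\eps)$ is $s$-subgaussian, then
$X=F(Y,\eps+u)-\EE F(Y,\eps)$ satisfies
\[
  |\EE X|\le s\sqrt A
  \qquad\text{and}\qquad
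  \EE|X|\le s\sqrt{A+2\log2}.
\]
\end{lemma}

The second inequality serves only to show that the generalization error exists.

\subsection{Forecasting a Minibatch from a Random Subset}

\begin{lemma}[Mean Square Forecast Error]\label{lem:var}
Fix $g_1,\dots,g_n\in\Reals^d$, and let
$\Sigma=\frac1n\sum_i(g_i-\bar g_{[n]})(g_i-\bar g_{[n]})^\top$. Let $J$ and $K$ be
independent uniform subsets of $[n]$ of sizes $m\in[n-1]$ and $b\in[n]$. Then
$\xi=\frac1b\sum_{i\in K\setminus J}(g_i-\bar g_J)$ satisfies
\[
  \EE\norm{\xi}^2
  =\frac{n(n-m)}{(n-1)^2}\Bigl(\frac1b+\frac{n-m-1}{nm}\Bigr)\tr\Sigma .
\]
\end{lemma}

\section{Generalization Bounds for Langevin Algorithms}

\subsection{Stochastic Gradient Langevin Dynamics}\label{sec:sgld}

Fix learning rates $\eta_t>0$, inverse temperatures $\beta_t>0$, and batch sizes
$b_t\in[n]$. SGLD is the recursion
\begin{equation}\label{eq:sgld}
  W_t=W_{t-1}-\eta_t\,\bar g_{K_t}(W_{t-1})+\sqrt{2\eta_t/\beta_t}\;\eps_t,
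  \qquad t=1,\dots,T,
\end{equation}
where $K_t$ is a uniform subset of $[n]$ of size $b_t$,
$\eps_t\sim\mathcal N(0,I_d)$, and $S$, $W_0$, the $K_t$, and the $\eps_t$ are
mutually independent. We index each step by the iterate that it produces. Write
$U=(K_1,\dots,K_T)$ and
\[
  \gen=\EE\bigl[R_\Dist(W_T)-\hat R_S(W_T)\bigr].
\]
Let $\hat\Sigma_t$ be the covariance matrix, as in Lemma~\ref{lem:var}, of
$g_1(W_{t-1}),\dots,g_n(W_{t-1})$.

\subsubsection{The held-out data as a shift of the noise}

Let $J$ be a uniform subset of $[n]$ of size $m\in[n-1]$, independent of everything
above. It splits the sample into $S_J$ and the held-out part $S_J^c$. The forecast
of \cite{NHDKR19} replaces each held-out gradient in the minibatch by $\bar g_J$.
The forecast and its error, the \emph{incoherence}, are
\[
  \hat g_t=\frac1{b_t}\Bigl(\sum_{i\in K_t\cap J}g_i+|K_t\setminus J|\,\bar g_J\Bigr),
  \qquad
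  \xi_t=(\bar g_{K_t}-\hat g_t)(W_{t-1})
       =\frac1{b_t}\sum_{i\in K_t\setminus J}(g_i-\bar g_J)(W_{t-1}).
\]
Moving this error into the noise turns \eqref{eq:sgld} into
\[
  W_t=W_{t-1}-\eta_t\,\hat g_t(W_{t-1})+\sqrt{2\eta_t/\beta_t}\;(\eps_t+u_t),
  \qquad u_t=-\sqrt{\beta_t\eta_t/2}\;\xi_t .
\]
Let $\Phi(w,x)$ be the last term of the recursion $v_0=w$,
$v_t=v_{t-1}-\eta_t\hat g_t(v_{t-1})+\sqrt{2\eta_t/\beta_t}\,x_t$. Then
\begin{equation}\label{eq:shift}
  W_T=\Phi(W_0,\eps+u).
\end{equation}
The map $\Phi$ is determined by $(S_J,J,U)$, and $u_t$ is a function of
$(S,J,U,W_0,\eps_1,\dots,\eps_{t-1})$.

\subsubsection{The incoherence and covariance bounds}

The following is \cite[Thm.~3.1]{NHDKR19} with corrected constants (see
Section~\ref{sec:constants}). At no extra cost, it bounds $|\gen|$ and allows the
batch size to vary.

\begin{theorem}[Generalization Bounds for SGLD]\label{thm:main}
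If $\ell(Z,w)$ is $\sigma$-subgaussian for every $w$, then
\begin{equation}\label{eq:subg}
\begin{aligned}
  |\gen|
  &\le\EE\sqrt{\frac{\sigma^2}{n-m}\sum_{t=1}^T\frac{\beta_t\eta_t}2\,
        \EE^{S_J,J,U}\norm{\xi_t}^2}\\
  &\le\sigma\sqrt{\frac n{(n-1)^2}\sum_{t=1}^T
        \Bigl(\frac1{b_t}+\frac{n-m-1}{nm}\Bigr)\frac{\beta_t\eta_t}2\,
        \EE\tr\hat\Sigma_t}\;.
\end{aligned}
\end{equation}
If $\ell(Z,w)\in[a_1,a_2]$ a.s.\ for every $w$, with $\Delta=a_2-a_1>0$, and if
$m=n-1$, then
\begin{equation}\label{eq:bdd}
  |\gen|
  \le\Delta\,\EE\sqrt{\sum_{t=1}^T\frac{\beta_t\eta_t}2\,\EE^{S,J,U}\norm{\xi_t}^2}
  \le\Delta\,\EE\sqrt{\frac n{(n-1)^2}\sum_{t=1}^T\frac{\beta_t\eta_t}{2b_t}\,
        \EE^S\tr\hat\Sigma_t}\;.
\end{equation}
In each case $\gen$ exists whenever the first bound is finite.
\end{theorem}

\begin{proof}
Put $G(w)=R_\Dist(w)-\hat R_{S_J^c}(w)$ and $V=\Phi(W_0,\eps)$. Given
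$(S_J,J,U,W_0,\eps)$, the point $V$ is fixed and $S_J^c\sim\Dist^{n-m}$, so $G(V)$
is an average of $n-m$ independent centered variables. Hence $\EE G(V)=0$, and
$G(V)$ is $s$-subgaussian given $\cF$, where
\begin{itemize}
\item for subgaussian losses, $\cF=(S_J,J,U)$ and $s=\sigma/\sqrt{n-m}$;
\item for bounded losses, $\cF=(S,J,U)$ and $s=\Delta$, since $|G(V)|\le\Delta$ a.s.
\end{itemize}
Fix the value of $\cF$ and apply Lemma~\ref{lem:shift} with $Y=(S_J^c,W_0)$ and
$F(Y,x)=G(\Phi(W_0,x))$. By \eqref{eq:shift},
\[
  \bigl|\EE^\cF G(W_T)-\EE^\cF G(V)\bigr|
  \le s\sqrt{\sum_{t=1}^T\frac{\beta_t\eta_t}2\,\EE^\cF\norm{\xi_t}^2}.
\]
We may assume that the right side has finite mean. The second inequality of the
lemma then makes $G(W_T)$ integrable, and $\EE G(W_T)=\gen$ because $J$ is uniform
and independent of $(S,W_T)$. Taking expectations gives the first inequalities in
\eqref{eq:subg} and \eqref{eq:bdd}.

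For the second inequalities, use Jensen's inequality to move $\EE$, respectively
$\EE^S$, under the square root. As $(J,K_t)$ is independent of $(S,W_{t-1})$,
Lemma~\ref{lem:var} evaluates $\EE^{S,W_{t-1}}\norm{\xi_t}^2$, with $b=b_t$ and
$\Sigma=\hat\Sigma_t$, and gives the stated expressions.
\end{proof}

\begin{remark}[Where the information theory went]
The quantity $A/2$ of Lemma~\ref{lem:shift} is here the KL divergence between
trajectories that \cite{NHDKR19} computes. In noise coordinates the density ratio
is explicit, so expanding a square takes the place of the chain rule and the
Gaussian formula. The passage from the trajectory to its last iterate is part of
$F$, so no data processing is needed.
\end{remark}

\subsection{Langevin Dynamics}

Setting $b_t=n$ gives the covariance bounds of \cite[Thm.~3.3]{NHDKR19}, with the
same corrections.

\begin{corollary}[Generalization Bounds for Langevin Dynamics]
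Let $b_t=n$ for all $t$. Under the two hypotheses of Theorem~\ref{thm:main},
respectively,
\[
  |\gen|\le\sqrt{\frac{\sigma^2}{(n-1)m}\sum_{t=1}^T\frac{\beta_t\eta_t}2\,
      \EE\tr\hat\Sigma_t}
  \qquad\text{and}\qquad
  |\gen|\le\frac\Delta{n-1}\,\EE\sqrt{\sum_{t=1}^T\frac{\beta_t\eta_t}2\,
      \EE^S\tr\hat\Sigma_t}\;.
\]
\end{corollary}

\section{The Constants}\label{sec:constants}

The bounds printed in \cite[Thm.~3.1]{NHDKR19} are those of \eqref{eq:subg} divided
by $\sqrt2$ and those of \eqref{eq:bdd} divided by $2\sqrt2$. Two steps of that
paper account for the difference.

The first is the one-step KL divergence in its Section~3.1.1. Two Gaussians with
covariance $(2\eta_t/\beta_t)I_d$ whose means differ by $\eta_t\xi_t$ have
divergence $\beta_t\eta_t\norm{\xi_t}^2/4$, and half of this value is used. This
affects all four bounds by a factor $\sqrt2$.

The second is in the proof of its Theorem~2.5, where, with the sample fixed,
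$R_\Dist(V)-\hat R_{S_J^c}(V)$ is taken to be $\Delta/2$-subgaussian. Both terms
vary with $V$, so their difference can range over $[-\Delta,\Delta]$, and
Hoeffding's lemma gives only $\Delta$. This affects the bounded-loss bounds by a
further factor $2$. (The bound of \cite[Cor.~2]{RBTS21} avoids this factor because
its reference measure is the exact law of the output given $(S_J,J,U)$, which in
general differs from the law of the forecast.)

With these two steps corrected, the original argument gives exactly the constants
of Theorem~\ref{thm:main}. No other argument can recover the printed ones.

\begin{proposition}[Necessity of the Corrections]\label{prop:const}\leavevmode
\begin{enumerate}
\item[(a)] There is an instance with $d=T=1$ and a linear surrogate loss in which
$\gen$ exceeds all four printed bounds.
\item[(b)] Neither bound in \eqref{eq:subg} remains valid after multiplication by a
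constant $c<1$.
\item[(c)] The first bound in \eqref{eq:bdd} does not remain valid after
multiplication by a constant $c<0.6$. In particular, correcting only the KL
divergence, which corresponds to $c=1/2$, is not enough.
\end{enumerate}
\end{proposition}

The examples are in Appendix~\ref{apx:examples}. We do not know the best multiplier
in (c), which lies in $[0.6,1]$, nor whether the covariance bound in
\eqref{eq:bdd}, taken alone, can be halved. Our proof does halve both bounds in
\eqref{eq:bdd} when, for each $z$, the function $R_\Dist-\ell(z,\cdot)$ takes values
in an interval of length $\Delta$, since one may then take $s=\Delta/2$. Every
bounded loss also satisfies \eqref{eq:subg} with $\sigma=\Delta/2$.

\appendix

\section{Proofs of the Two Lemmas}\label{apx:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
Let $\varphi$ be the density of $\eps$, and put $L=\varphi(\eps+u)/\varphi(\eps)$.
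Since $u_t$ is independent of $\eps_t$,
\[
  \log L=-\sum_t\langle u_t,\eps_t\rangle-\frac12\sum_t\norm{u_t}^2
\]
is integrable with mean $-A/2$. For every $H\ge0$,
\[
  \EE\bigl[L\,H(Y,\eps+u)\bigr]
  =\EE\int\varphi\bigl(x+u(Y,x)\bigr)\,H\bigl(Y,x+u(Y,x)\bigr)\,\mathrm dx
  =\EE H(Y,\eps).
\]
For the last equality, translate $x_T$, then $x_{T-1}$, and so on, using Tonelli's
theorem and the fact that $u_t$ does not depend on $x_t,\dots,x_T$. With
$H=e^{\lambda(F-\EE F(Y,\eps))}$ we obtain
\[
  \EE e^{\lambda X+\log L}\le e^{\lambda^2s^2/2}\qquad(\lambda\in\Reals).
\]
Let $\lambda>0$. Apply Jensen's inequality first to $\lambda|X|+\log L$, using
$e^{\lambda|X|}\le e^{\lambda X}+e^{-\lambda X}$, and then to $\pm\lambda X+\log L$.
This gives
\[
  \lambda\,\EE|X|\le\frac{A+\lambda^2s^2}2+\log2,
  \qquad
  \lambda\,|\EE X|\le\frac{A+\lambda^2s^2}2 .
\]
Divide by $\lambda$ and take the infimum over $\lambda>0$.
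\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
Put $k=n-m$ and $r=|K\setminus J|$. Then $\xi=\sum_ic_ig_i$, where $c_i$ equals
$1/b$ on $K\setminus J$, $-r/(bm)$ on $J$, and $0$ elsewhere. These weights are
exchangeable and sum to zero, so $\EE c_ic_j=-\EE c_1^2/(n-1)$ for $i\ne j$. We may
center the $g_i$ without changing $\xi$, and then
$\sum_{i\ne j}\langle g_i,g_j\rangle=-\sum_i\norm{g_i}^2=-n\tr\Sigma$. Therefore
\[
  \EE\norm\xi^2
  =\frac{n\tr\Sigma}{n-1}\;\EE\sum_ic_i^2
  =\frac{n\tr\Sigma}{n-1}\cdot\frac{\EE[(m+1)r+r(r-1)]}{mb^2}.
\]
Counting the elements and the ordered pairs of $[n]\setminus J$ that fall in $K$
gives $\EE r=\frac{kb}n$ and $\EE r(r-1)=\frac{k(k-1)b(b-1)}{n(n-1)}$. Since
$(m+1)(n-1)-(k-1)=nm$,
\[
  \EE[(m+1)r+r(r-1)]=\frac{kb\,\bigl(nm+b(k-1)\bigr)}{n(n-1)} .
\]
Substituting this into the previous display proves the lemma.
\end{proof}

\section{Three One-Dimensional Examples}\label{apx:examples}

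We prove Proposition~\ref{prop:const}. Throughout, $d=1$, $W_0=0$, $\eta_t=1$,
$\beta_t=2$, and $m=n-1$, so that $\beta_t\eta_t/2=2\eta_t/\beta_t=1$. We write
$\bar Z$ for the sample mean.

\begin{proof}[Proof of (a)]
Let $Z$ be uniform on $\{-1,1\}$ and $\ell(z,w)=-z\sgn w$. Then $R_\Dist=0$,
$\sigma=1$, $\Delta=2$, and $\gen=\EE[\bar Z\sgn W_T]$. Take $T=1$, $b_1=n$, and
$\tilde\ell(z,w)=-zw$, so that $W_1=\bar Z+\eps_1$. We have
$\EE\sgn(x+\eps_1)=\PP(|\eps_1|\le x)\ge\sqrt{2/\pi}\,(x-x^3/6)$ for $x\ge0$, and
$\EE\bar Z^4\le3/n^2$. By symmetry,
\[
  \gen\ge\sqrt{\frac2\pi}\;\EE\Bigl[\bar Z^2-\frac{\bar Z^4}6\Bigr]
      \ge\sqrt{\frac2\pi}\Bigl(\frac1n-\frac1{2n^2}\Bigr).
\]
Since $\tr\hat\Sigma_1\le1$, each printed bound is at most $1/(\sqrt2\,(n-1))$. For
$n=100$ we get $\gen>0.0079$, while the printed bounds are below $0.0072$.
\end{proof}

\begin{proof}[Proof of (b)]
It suffices to treat the larger bound in \eqref{eq:subg}. Suppose that it remains
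valid after multiplication by $c\ge0$. Keep $Z$ and $\ell$ from (a), and let
$b_t=n$. For $\theta,C>0$ and an integer $M\ge1$, take $T=M^3$ and
\[
  \tilde\ell(z,w)=-\theta z\max\{-M,\min\{w,M\}\}-C\max\{|w|-M,0\}.
\]
Almost surely no iterate lands on a kink $\pm M$. The iterates follow the walk
$B_t=\theta\bar Zt+\eps_1+\dots+\eps_t$ up to the time
$\tau=T\wedge\inf\{t:|B_t|\ge M\}$. If $C>\max_t|\eps_t|$, they move away from the
origin at every later step. Moreover
$\tr\hat\Sigma_t\le\theta^2\,\mathbf 1\{|W_{t-1}|<M\}$. Letting $C\to\infty$, bounded
convergence gives
\[
  \EE[\bar Z\sgn B_\tau]\le\frac{c\,\theta}{n-1}\sqrt{\EE\tau}.
\]
Given $\bar Z$, the walk has density
$\exp(\theta\bar ZB_T-\theta^2\bar Z^2T/2)$ with respect to the walk with
$\theta=0$, for which we write $\EE_0$ and $\PP_0$. Divide by $\theta$ and let
$\theta\to0$. Since $\EE\bar Z=0$ and $\EE\bar Z^2=1/n$, dominated convergence gives
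\[
  \frac1n\,\EE_0[B_T\sgn B_\tau]\le\frac c{n-1}\sqrt{\EE_0\tau}.
\]
By optional stopping, $\EE_0[B_T\sgn B_\tau]=\EE_0|B_\tau|$ and
$\EE_0\tau=\EE_0B_\tau^2$. Now
$\PP_0(|B_\tau|<M)\le\PP_0(|B_T|<M)\le M^{-1/2}$. Also
$|B_\tau|\le M+\max_t|\eps_t|$ when $\theta=0$, and $\EE\max_t\eps_t^4\le3T$. Hence
\[
  c\ge\frac{n-1}n\cdot\frac{M(1-M^{-1/2})}{M+(3M^3)^{1/4}},
\]
which tends to $1$ as $M,n\to\infty$.
\end{proof}

\begin{proof}[Proof of (c)]
Let $Z$ take the values $-2,0,2$ with probabilities $p_{-2}=p_2=q$ and $p_0=1-2q$.
Let $h(w)$ be the nearest of these values to $w$, with ties broken arbitrarily, and
let $\ell(z,w)=\mathbf 1\{h(w)\ne z\}$, so that $\Delta=1$. Take $T=b_1=1$ and
$\tilde\ell(z,w)=-zw$. Then $W_1=Z_i+\eps_1$, where $K_1=\{i\}$. Given $K_1$, the
other $n-1$ points are independent of $W_1$ and contribute nothing to $\gen$. Thus
\[
  n\cdot\gen=\sum_{z\ne z'}p_zp_{z'}
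     \bigl[\PP(h(z+\eps_1)=z)-\PP(h(z'+\eps_1)=z)\bigr].
\]
For $(z,z')=(\pm2,0)$ the bracket is $\PP(|\eps_1|<1)>0.68$. For $(z,z')=(0,\pm2)$
it is $\PP(|\eps_1|<1)-\PP(1<\eps_1<3)>0.52$. The other two brackets are positive.
Therefore $n\cdot\gen\ge2.4\,q(1-2q)$.

The held-out point is the minibatch with probability $1/n$, and otherwise
$\xi_1=0$. So $n$ times the first bound in \eqref{eq:bdd} equals
\[
  \EE\Bigl|Z_n-\frac1{n-1}\sum_{j<n}Z_j\Bigr|\le4q+\sqrt{\frac{8q}{n-1}} .
\]
Letting $n\to\infty$ and then $q\to0$ shows that any valid multiplier is at least
$2.4/4=0.6$.
\end{proof}

\end{document}
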